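# A Sharp Width Threshold for the Implicit Curriculum in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models tend to retrieve information before they can compose it, even when their training data have no prescribed order. Anonymous (2026) proved such an order for a shared-attention Transformer trained by SGD on a fixed mixture of a token-selection task and an XOR task. That theorem needs a width just below $d^2$ and at least $d^4$ updates, and its error bound decays more slowly than any power of the dimension $d$. We analyze the same model and algorithm under weaker assumptions. Width $d^{o(1)}$ and $d^{1+o(1)}$ examples suffice. Both test errors stay at chance until an explicit time, which we determine with its leading constant, and then fall to $e^{-\Omega(d)}$. For token selection, the exponent is Bayes optimal. We also find the width at which the curriculum disappears. For an explicit $m_*=d^{2+o(1)}$, token selection is learned while XOR is still at chance if $m/m_*\to0$. If $m/m_*\to\infty$, XOR reaches small error first.

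## 1 Introduction

Skills appear in a reproducible order during language-model pretraining (Liu et al., 2026). A theory of this order has to describe attention and a nonlinear readout that are trained together, on easy and hard examples at once.

Anonymous (2026) gave such a theory for one softmax attention layer feeding two ReLU heads. One head predicts the sign of an informative token, and the other predicts the XOR of two such signs. Their main theorem shows that the first task is learned while the second has error at least $1/4$, and that the second is learned later. The proof tracks a population trajectory while the XOR head is close to its initialization. Success then relies on averaging about $d^2$ neurons, and the width must lie in a polylogarithmic window. This leaves open whether the order holds at other widths, and how well the tasks are learned.

We follow SGD until the XOR neurons have left the scale of their initialization, and obtain the following results.

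- **The curriculum holds for narrow networks.** It holds at all widths from $d^{o(1)}$ to $o(m_*)$, with early XOR error $1/2-o(1)$. The smallest widths need only $d^{1+o(1)}$ examples (Theorem 4.1).
- **Learning is abrupt and exponentially accurate.** We identify the transition time to a factor $1+o(1)$ and reach the Bayes error exponent for token selection (Theorem 4.1).
- **The upper limit on the width is sharp.** Above $m_*$ the order reverses (Theorem 4.2).
- **The easy task remains necessary.** XOR-only training fails at all these widths, over a longer horizon than was known (Theorem 4.3).

Both heads therefore benefit from a single growth of attention. Their order depends on whether the random initial output of the XOR head hides what that head has already learned.

## 2 Related Work

**Training Dynamics of Attention.** Marion et al. (2025) and Barnfield et al. (2025) study attention when few tokens are informative. Zucchet et al. (2025) derive a plateau from the feedback between attention and a linear readout, and estimate its length by linearization. Han & Ghoshdastidar (2026) prove that a staged method can need a readout update before its attention update. These analyses concern one task and have no hidden ReLU layer.

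**Compositional Tasks and Curricula.** Frei et al. (2023) and Glasgow (2023) analyze XOR on a fixed representation. Our split of an XOR neuron into an aligned and an opposing coordinate follows Glasgow. Barak et al. (2022) show that progress on parities can be hidden from the test error. Easy examples provably help with parities (Abbe et al., 2023), and Huang et al. (2026) study an implicit curriculum in reinforcement learning.

The closest work is Anonymous (2026). From it we take the model, the feedback mechanism, and the smoothing of gates by the average token noise. The early XOR approximation $e^{\epsilon AJ}$, its product feature, and the argument of Lemma E.4 are also theirs. The new ingredients are a stability estimate that needs no reference trajectory, an escape argument for XOR neurons under moving attention, and a second-order expansion of the trained XOR output.

## 3 Preliminary

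**Notations.** Norms are Euclidean or spectral. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $L=\log d$. Limits are taken as $d\to\infty$.

**Data model.** Let $p,\mu_1,\mu_2\in\mathbb R^d$ be orthogonal, with $\|p\|=P$ and $\|\mu_i\|=1$. An example has $T$ tokens. Unless specified below, $x_i=\xi_i$, where the $\xi_i\sim N(0,\sigma^2I)$ are independent.

- In task 1 (token selection), $x_1=p+z\mu_j+\xi_1$ and $y=z$, for independent uniform $j\in\{1,2\}$ and $z\in\{\pm1\}$.
- In task 2 (XOR), $x_i=p+z_i\mu_i+\xi_i$ for $i=1,2$ and $y=z_1z_2$, for independent uniform signs. Here $\xi_1,\xi_2$ are projected onto $p^\perp$.

**Network model.** The shared representation is $h=\sum_ie^{q^\top x_i}x_i/\sum_ie^{q^\top x_i}$. Head $k$ outputs $F_k(h)$, where
$$F_k(x)=\frac1m\sum_{j=1}^m\epsilon_j[u_{k,j}^\top x]_+ .$$
The signs $\epsilon_j$ are independent, uniform and fixed. Initially $q=0$, and the rows $u_{k,j}\sim N(0,I/d)$ are independent. We drop row indices and write $\langle\cdot\rangle_k$ for the average over the rows of head $k$.

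**Loss and training.** Each step draws $(1-\lambda)B$ fresh examples of task 1 and $\lambda B$ of task 2. SGD with learning rate $\eta$ is applied to the average logistic loss, simultaneously in $q$ and the weights $u_{k,j}/\sqrt m$. Thus an example of task $k$ adds
$$\frac\eta B\,\frac{y\,\epsilon\,h\,\mathbf 1_{u^\top h>0}}{1+e^{yF_k(h)}}\ \text{ to each row of head }k,\qquad 
\frac\eta B\,\frac{y\,(D_qh)\langle\epsilon u\mathbf 1_{u^\top h>0}\rangle_k}{1+e^{yF_k(h)}}\ \text{ to }q.$$
This is the algorithm of Anonymous (2026). The test error of $\operatorname{sign}F_k(h)$ after $\tau$ steps, conditional on training, is $\mathrm{err}_k(\tau)$.

**Assumption 3.1 (Parameter conditions).** Put $\kappa=\sigma\sqrt T$. For a fixed $a\in(0,1)$:

1. **Noise variance.** $1\le d\sigma^2\le2$.
2. **Position signal.** $L^{3/8}\le P\le L^{1/a}$.
3. **Sequence length.** $\kappa\to\infty$ and $\kappa\le P^{2-a}$.
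4. **Width.** $e^{L^{3/4}}\le m\le d^{1/a}$.
5. **Learning rate.** $d^{-1/a}\le\eta\le e^{-L^{3/4}}/\min\{m,d^2\}$.
6. **Batches.** $B\le d^{1/a}$ and $1/4\le\lambda\le1/2$.

Positive constants $c,C$ may depend on $a$, and $d$ is always sufficiently large.

## 4 Main Results

The signal-to-noise ratio of the pooled representation is measured by $K=e^{p^\top q}/\kappa$. Let $\tau(x)$ be the first iteration with $K\ge x$, and define
$$\tau_*=\frac{4\sqrt\pi\,T}{(1-\lambda)\eta P},\qquad R=P\sqrt{\log\kappa},\qquad m_*=d^2R^2 .$$

**Theorem 4.1 (Mixed training).** *Under Assumption 3.1, the following hold with probability at least $1-e^{-L^2}$.*

*(a) For each fixed $\varepsilon>0$, both errors are $1/2+o(1)$ uniformly over $\tau\le(1-\varepsilon)\tau_*$. There is an iteration $\tau_X=(1+o(1))\tau_*$ with*
$$\mathrm{err}_1(\tau_X)+\mathrm{err}_2(\tau_X)\le\exp\Big(-\frac{1-o(1)}{4\sigma^2}\Big).$$

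*(b) For every $K_A\in[1,R]$, the iteration $\tau_A=\tau(K_A)$ satisfies $(1-o(1))\tau_*\le\tau_A<\tau_X$ and*
$$\mathrm{err}_1(\tau_A)\le Ce^{-K_A^2/5}+e^{-L^{2/3}},\qquad 
\min_{\tau\le\tau_A}\mathrm{err}_2(\tau)\ge\frac12-CK_A^3\sqrt{m/m_*}-o(1).$$
*In particular, if $m/m_*\to0$, the choice $K_A=\min\{R,(m_*/m)^{1/7}\}$ makes these bounds $o(1)$ and $1/2-o(1)$.*

**Theorem 4.2 (Wide networks reverse the order).** *Suppose also that $m/m_*\to\infty$. With probability $1-o(1)$, uniformly over $\tau\le\tau(R)$,*
$$\mathrm{err}_1(\tau)=\Phi(-K/\sqrt2)+o(1),\qquad \mathrm{err}_2(\tau)=2\Phi(K)\Phi(-K)+o(1).$$
*Consequently, for each fixed $\varepsilon\in(0,0.07]$, XOR reaches error $\varepsilon$ strictly before token selection does.*

**Theorem 4.3 (XOR-only training fails).** *Under Assumption 3.1, draw all $B$ examples of each batch from task 2 instead. With probability at least $1-e^{-L^2}$, the XOR error is at least $1/2-C/\kappa$ for all $\tau\le c\,\kappa TL/\eta$.*

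The exponent in Theorem 4.1(a) cannot be improved for token selection. Even a classifier told that $z\mu_j\in\{\mu_1,-\mu_2\}$, or that $z\mu_j\in\{\mu_2,-\mu_1\}$, has error at least $\Phi(-1/(\sqrt2\sigma))$.

**Comparison with the earlier theorem.** The assumptions of Anonymous (2026) give $dL^{17/16}\le T\le dL^{9/8}$ and $L^{3/4}\le P^2\le2\log T$. Hence $\kappa\le\sqrt2P^{3/2}$, and Assumption 3.1 holds with $a=1/6$. In their regime $R\asymp P\sqrt{\log\log T}=O(\sqrt{L\log L})$.

| | Anonymous (2026) | This paper |
|---|---|---|
| Widths with the curriculum | $d^2R^{-3}\lesssim m\lesssim d^2R^{-1}$ | $d^{o(1)}\le m=o(d^2R^2)$, sharp at the top |
| Fewest examples covered | at least $d^4$ | $d^{1+o(1)}$ |
| Final XOR error | $Ce^{-cR}$ | $e^{-(1-o(1))/(4\sigma^2)}$ |
| Learning time | $O(T/(\eta P))$ | $(1+o(1))\tau_*$ |
| XOR-only horizon | $CT/(\eta P)$ | longer by a factor of order $\kappa PL$ |

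Their widths satisfy $m/m_*\le CR^{-3}$. Taking $K_A=c\sqrt R$ therefore recovers their Theorem 4.1, with $0.49$ in place of $1/4$. The sample count in the table is attained at $B=2$, $m=\lceil e^{L^{3/4}}\rceil$ and the largest allowed $\eta$.

## 5 Theoretical Analysis

We outline the argument here. The appendices contain the full proofs.

### 5.1 Attention amplification

We measure time by a clock $\theta$ that runs in proportion to the attention on an informative token. Initially every ReLU gate is open half of the time, which gives $p^\top q=\theta^2+o(1)$. Later the score remains of order $\theta^2$. The number of steps is thus proportional to $\int_0^\infty e^{-\theta^2}d\theta$, which explains the constant in $\tau_*$.

### 5.2 Stability beyond initialization

The main danger is that $q$ acquires components along $\mu_1,\mu_2$ and attends to one sign more than the other. A Lipschitz comparison cannot exclude this for long, because the gates sharpen as $K$ grows. However, the sharp gates act in a contracting direction. They pull token-selection neurons together and pull the biases of XOR neurons toward zero. A Lyapunov function that uses these signs amplifies errors by only $\exp(O(L^{5/8}))$. Meanwhile, almost every XOR neuron aligns with one of the four cluster directions.

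### 5.3 The width threshold

During the transition, the XOR output on a normalized input $Y$ is approximately
$$F_0+\frac{\varphi(0)\sinh(2A)}d\,Y_1Y_2,\qquad A\asymp K/R\ \text{ for }K\asymp1 .$$
The term $F_0$ comes from initialization. It is independent of the label and has size $m^{-1/2}$. The two terms balance at $m\asymp d^2R^2$. Above this width the head predicts $\operatorname{sign}(Y_1Y_2)$, and each coordinate has signal-to-noise ratio $K$. Token selection has ratio only $K/\sqrt2$, so XOR overtakes it.

## 6 Conclusion and Limitations

In this model, the implicit curriculum is a finite-width effect inside a single sharp transition. Our results are asymptotic, and $T/d$ and $P$ remain polylogarithmic. Our checkpoints are hitting times of the attention score, whereas the formal statement of Anonymous (2026) uses deterministic iterations. As in that work, we make no claim after $\tau_X$. Widths below $e^{L^{3/4}}$ and the exact learning curve at $m\asymp m_*$ remain open.

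## A Notation for the Proofs

For a vector $v$, let $v_p,v_1,v_2$ be its coordinates along $p/P,\mu_1,\mu_2$. Let $v_S$ be its projection onto $\operatorname{span}(\mu_1,\mu_2)$, and $v_N$ its component orthogonal to $p,\mu_1,\mu_2$. For a row $u$, put $w=u-u_N$. Define
$$\gamma=p^\top q,\quad s=e^\gamma/T,\quad \nu=\sigma/\sqrt T,\quad K_u=K/\|u\|,\quad \chi=\kappa/P^2,$$
$$\delta=e^{-L^{0.7}},\qquad\omega=\sigma+m^{-1/2},\qquad\varrho=\sigma^2+m^{-1/2},\qquad s_X=\sigma e^{L^{2/3}}.$$
Thus $K=s/\nu$, $\chi\le P^{-a}$, and $\sqrt\eta\le\delta\varrho\le\omega\le\delta^{10}$.

We write $\tilde O(x)$ for a quantity of norm at most $xe^{CL^{2/3}}$. The numbers $\nu$, $1/T$ and $\sigma^2$ agree up to such factors. Also $\tilde O(\delta^c)\le e^{-L^{2/3}}$ for each fixed $c>0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^3}$. Bounds on random quantities are meant w.o.p., and they survive polynomial union bounds. All our integrands have polynomially bounded second moments. By Cauchy–Schwarz, exceptional events therefore change expectations by less than any power of $1/d$, and we omit them.

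A random vector is $\tilde O_w(x)$ if its projection on each fixed unit vector is $\tilde O(x)$. Its norm is then $\tilde O(\sqrt d\,x)$. Its product with a bounded random variable has expectation $\tilde O(x)$.

We use the Hoeffding and Bernstein inequalities and Gaussian Lipschitz concentration. An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ outside probability $2e^{-ct^2}$ (Vershynin, 2018). For a Hilbert-space martingale started at zero with $n$ increments of norm at most $b$, the maximal norm exceeds $t$ with probability at most $2e^{-t^2/(2nb^2)}$ (Pinelis, 1994).

At initialization, w.o.p., every row has $w=\tilde O(\sigma)$ and $\|u_N\|=1+\tilde O(\sigma)$. Also $\langle\epsilon\rangle=\tilde O(\omega)$, and the matrix $U_k$ whose rows are the $u_N$ of head $k$ satisfies $\|U_k\|/\sqrt m=\tilde O(\omega)$.

Each task $k$ has four equally likely noiseless *patterns* $o$. A pattern has a label $y_o$ and a set $\mathcal V_o$ of $k$ noiseless informative tokens. Put $v_o=\sum_{v\in\mathcal V_o}e^{q_S^\top v}v$.

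A state is *regular* if $\gamma\ge-1$, $s\le s_X$, $\|q_S+q_N\|\le\delta$, and $1/2\le\|u\|\le2L$ for all rows. At a regular state, $\gamma\le L$, $1/K=\tilde O(1)$, $\sigma^2=\tilde O(s)$ and $s=\tilde O(\sigma)$.

## B The Drift of SGD

**Lemma B.1 (Pooling).** *At a regular state, a fresh example of task $k$ and pattern $o$ satisfies*
$$h=\rho_0(\nu g+h_0+\rho_1h_1),\qquad h_1=T^{-1}\sum_{i\le k}e^{q^\top x_i}x_i,$$
*where $g\sim N(0,I)$, $h_0$ and the informative tokens are independent. Moreover,*
$$h_0=\sigma^2q+\tilde O_w(\sigma^3),\qquad\rho_0=1+\tilde O(s),\qquad\rho_1=1+\tilde O(\sigma^2),$$
$$(D_qh)u=s\sum_{v\in\mathcal V_o}e^{q_S^\top v}(u^\top v)v+\sigma^2u+\tilde O_w(s\sigma).$$

*Proof.* Let $T'=T-k$, and let $\bar\xi=\sigma g/\sqrt{T'}$ be the mean of the distractors. It is independent of the centered distractors $\tilde\xi_i=\xi_i-\bar\xi$. Put $\mathcal Z=\sum_{i>k}e^{q^\top\xi_i}$. The identity for $h$ holds with
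$$h_0=\sqrt{\frac{T'}T}\,\frac{\sum_{i>k}e^{q^\top\tilde\xi_i}\tilde\xi_i}{\sum_{i>k}e^{q^\top\tilde\xi_i}},\qquad
\rho_0=\frac{\sqrt{T/T'}\,\mathcal Z}{\mathcal Z+\sum_{i\le k}e^{q^\top x_i}},\qquad\rho_1=\frac{\sqrt{TT'}}{\mathcal Z}.$$
Every $q^\top\xi_i$ is $\tilde O(\sigma)$, and $\bar\xi=\tilde O_w(\sigma^2)$. For fixed unit vectors $e,e'$, Bernstein's inequality gives
$$T^{-1}\sum_{i>k}(e^\top\xi_i)(e'^\top\xi_i)=\sigma^2e^\top e'+\tilde O(\sigma^3).$$
Expanding the exponentials and using $\sum\tilde\xi_i=0$ gives the estimates for $h_0,\rho_0,\rho_1$. In particular $h=\tilde O_w(s)$.

The matrix $D_qh$ is the attention-weighted second moment of the tokens minus $hh^\top$. Up to factors $1+\tilde O(\sigma)$, distractors have weight $1/T$ and informative tokens have weight $se^{q_S^\top v}$. The last claim follows. ∎

Use the same noise for all four patterns, and set
$$\hat v_o=(h_0+h_1)/s=v_o+(\kappa/K)q+\tilde O_w(\sigma),\qquad Z_o=K_u\,u^\top\hat v_o,\qquad G_o=\mathbb E\,\Phi(Z_o).$$
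With $\lambda_1=1$ and $\lambda_2=\lambda/(1-\lambda)\le1$, define for each row of head $k$
$$\Lambda=\frac{\lambda_k\kappa}{PK}\sum_o\epsilon y_oG_o,\qquad\Xi=\frac{\lambda_k}{PK\|u\|}\sum_o\epsilon y_o\,\mathbb E\,\varphi(Z_o).$$

Each SGD step advances the *clock* $\theta$ by $\eta(1-\lambda)Ps/8$. Add the conditional means of the updates to the initial state, and interpolate linearly in $\theta$. We call the result the *path*. Primes on its coordinates denote derivatives in $\theta$.

**Lemma B.2 (Drift equations).** *Stop SGD no later than its first irregular iterate, and at a clock value $\tilde O(1)$. W.o.p., up to and including the stop, the path and the latest iterate differ by $\tilde O(\sqrt\eta)$ in $q$ and in each row. Until $\gamma$ exceeds $L^{2/3}$, they differ by $\tilde O(\sigma\sqrt\eta)$ in each $w$. With right-hand sides evaluated at the latest iterate,*
$$u'=\frac{\lambda_k}P\sum_o\epsilon y_o\,\mathbb E[\Phi(Z_o)\hat v_o]+\Xi u+\tilde O(s),\tag{1}$$
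$$u'=\frac{\lambda_k}P\sum_o\epsilon y_oG_ov_o+\Lambda q+\Xi u+\tilde O(\omega),\tag{2}$$
$$q'=\sum_k\Big\langle\frac{\lambda_k}P\sum_o\epsilon y_oG_o\sum_{v\in\mathcal V_o}e^{q_S^\top v}(u^\top v)v+\Lambda u\Big\rangle_k+\tilde O(\omega).\tag{3}$$

*Proof.* There are $\tilde O(T/\eta)$ steps. By Lemma B.1, each moves $q$ and each row by $\tilde O(\eta\sigma)$, and moves $w$ by $\tilde O(\eta s)$. Truncate at these levels and apply the martingale inequality. Since $s=\tilde O(\sigma^2)$ when $\gamma\le L^{2/3}$, both distance bounds follow.

For the drift we make three replacements, writing $\hat h=\nu g+s\hat v_o$.

1. Replace $y/(1+e^{yF_k})$ by $y/2$. The difference is at most $|F_k(h)|=\tilde O(s)$.
2. Replace the gate at $h$ by the gate at $\hat h$. They differ only if $|u^\top\hat h|\le|\rho_1-1||u^\top h_1|$. The density of $u^\top\hat h$ is at most $1/\nu$, so this has probability $\tilde O(s(\|w\|+\sigma))$.
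3. In the row update, replace $h$ by $\hat h$. The difference is $\tilde O_w(s^2)$.

After division by the clock increment, each replacement costs $\tilde O(s)$. Gaussian integration gives
$$\mathbb E_g[\hat h\mathbf 1_{u^\top\hat h>0}]=s\hat v_o\Phi(Z_o)+\nu\varphi(Z_o)u/\|u\|.$$
This proves (1), and hence (2). The formula for $(D_qh)u$ gives (3). ∎

From now on, coordinates refer to the path, while $\hat v_o,Z_o,G_o,\Lambda,\Xi$ refer to the latest iterate. Equations (2) and (3) remain valid, and
$$Z_o=K_u\big(u^\top v_o+(\kappa/K)u^\top q+\tilde O(\omega)\big).\tag{4}$$

## C The Joint Trajectory

Let $\tau_X$ be the first iteration at which $s\ge s_X$, or at which one of the following fails for $q$ or for some row:
$$\gamma\ge\frac{\theta^2}{10}-1,\quad\|q_S+q_N\|\le\delta,\quad\frac12\le\|u_N\|\le2,\quad|u_p|\le L,\quad\|u_S\|\le\frac{10(1+\theta)}P.\tag{5}$$
Earlier iterates are regular and have $\theta\le4\sqrt L$, so $\tau_X$ is finite and Lemma B.2 applies. All estimates in Appendices C and D hold up to this stop. Proposition D.3 shows that (5) never fails.

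**Lemma C.1 (Norms and nuisance directions).** *We have $(2+\gamma)(|\Lambda|+|\Xi|)\le\ell(\theta)$, where $\sup\ell+\int_0^\infty\ell=o(1)$. Moreover,*
$$\|q_N\|+\sum_k\|U_k\|/\sqrt m=\tilde O(\omega),\qquad\|u_N\|=1+o(1),$$
$$\|u_S\|\le7(1+\theta)/P,\qquad|u_p|\le C(1+\theta).$$

*Proof.* By (4) and (5), the four $Z_o$ differ by at most $CK(1+\theta)/P$. Since $\sum_oy_o=0$,
$$|\Lambda|+|\Xi|\le C\chi\min\{P/K,\,1+\theta\}\le C\chi\min\{P^3e^{-\gamma},\,2+\gamma\}.$$
Distinguishing whether $\gamma\le8\log P$ shows that we can take
$$\ell(\theta)=C\chi(\log P)^2\min\{1,P^4e^{-\theta^2/20}\}.$$
Its supremum and integral are $O(P^{-a}\log^3P)=o(1)$.

By (2) and (3),
$$u_N'=\Lambda q_N+\Xi u_N+\tilde O(\omega),\qquad q_N'=\sum_k\langle\Lambda u_N\rangle_k+\tilde O(\omega).$$
Hence $\mathcal Q=\|q_N\|+\sum_k\|U_k\|/\sqrt m$ satisfies $\mathcal Q'\le C\ell\mathcal Q+\tilde O(\omega)$. Also $\|u_S\|'\le6/P+C\ell\|u_S\|$ and $|u_p|'\le9+C\ell|u_p|$. Grönwall's inequality gives all the claims. ∎

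In particular, each row has an integrating factor $I=\exp(-\int_0^\theta\Xi)=1+o(1)$.

### C.1 The XOR rows

Write $\hat v_{(z_1,z_2)}=\mathbf a+z_1\mathbf d_1+z_2\mathbf d_2$, where
$$\mathbf d_i=e^{q^\top\xi_i}\big[\mu_i\cosh q_i+(p+\xi_i)\sinh q_i\big],$$
$$\mathbf a=(2+\chi\gamma/K)p+\tilde O_w(\|q_S\|+\omega).$$
For an XOR row define
$$\alpha_\pm=u_1\pm\epsilon u_2,\qquad\mathbf d_\pm=\mathbf d_1\pm\epsilon\mathbf d_2.$$
At the latest iterate, put $\tilde\alpha_\pm=u^\top\mathbf d_\pm$ and $\beta=u^\top\mathbf a$. Then $\tilde\alpha_\pm=\alpha_\pm+\tilde O(\delta)$. The patterns with $\epsilon y_o=1$ have $\hat v_o=\mathbf a\pm\mathbf d_+$, and the others have $\hat v_o=\mathbf a\pm\mathbf d_-$. Thus (1) reads
$$u'=\frac{\lambda_2}P\,\mathbb E[\Delta_+\mathbf d_+-\Delta_-\mathbf d_-+\Gamma\mathbf a]+\Xi u+\tilde O(s),\tag{6}$$
where
$$\Delta_\pm=\Phi(K_u(\beta+\tilde\alpha_\pm))-\Phi(K_u(\beta-\tilde\alpha_\pm)),$$
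$$\Gamma=\sum_o\epsilon y_o\Phi(Z_o)=\int_{|\tilde\alpha_+|}^{|\tilde\alpha_-|}K_u\big[\varphi(K_u(\beta-t))-\varphi(K_u(\beta+t))\big]dt .$$

The quantity $\Delta_\pm$ has the sign of $\tilde\alpha_\pm$, and $|\Delta_\pm|\le\min\{1,K_u|\tilde\alpha_\pm|\}$. The integrand in $\Gamma$ has the sign of $\beta$ and size at most $CK_u^3|\beta|t$. For $t\le|\beta|/2$, its size is also at most $K_u\varphi(K_u\beta/2)\le C/|\beta|$. Together with $|\Gamma|\le2$, this gives
$$\beta\Gamma\le C\min\{|\tilde\alpha_-|,\ K_u^3\beta^2\tilde\alpha_-^2\}\,\mathbf 1_{|\tilde\alpha_-|>|\tilde\alpha_+|},\qquad|\Gamma|\le CK_u^3|\beta|(\tilde\alpha_+^2+\tilde\alpha_-^2).\tag{7}$$

**Lemma C.2.** *Every XOR row has $\alpha_-=\tilde O(\delta)$ and $u_p,\beta=\tilde O(\sqrt\delta)$. The contribution of head 2 to $\gamma'$ lies between $-o(1)$ and $C(1+\theta)\min\{1,K(1+\theta)\}+o(1)$.*

*Proof.* By (6),
$$\alpha_\pm'=\pm(2\lambda_2/P)\,\mathbb E\Delta_\pm+\Xi\alpha_\pm+\tilde O(\delta).\tag{8}$$
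The first term pulls $\alpha_-$ toward zero unless $\alpha_-=\tilde O(\delta)$. This proves the first bound.

Next, $\beta=(2+\chi\gamma/K)Pu_p+\tilde O(\delta)$. Hence (6) and (7) give
$$\tfrac12(u_p^2)'=(\lambda_2/P)\,\mathbb E[\beta\Gamma]+\Xi u_p^2+\tilde O(\delta)\le\Xi u_p^2+\tilde O(\delta),$$
which bounds $u_p$ and $\beta$. By (3), the row's contribution to $\gamma'$ is then $\lambda_2P\alpha_+\mathbb E\Delta_++\tilde O(\sqrt\delta)$. The sign and size of $\Delta_+$ give the last claim. ∎

### C.2 The token-selection rows

For a row of head 1, put $H=Pu_p$ and $b_i=\epsilon u_i$. Index the pattern $p+\epsilon\zeta\mu_i$ by $(i,\zeta)$, with $\zeta=\pm$, and put $D=P\sum_i(G_{i+}-G_{i-})$. Equations (2)–(4) become
$$Z_{i\pm}=K_u\big((1+\chi\gamma/K)H\pm b_i+\tilde O(\delta)\big),$$
$$Pb_i'=G_{i+}+G_{i-}+o(1),\qquad H'=D+\Lambda\gamma+\Xi H+\tilde O(\delta),\tag{9}$$
$$\gamma'=\Big\langle HD+\sum_iPb_i(G_{i+}+G_{i-})+\Lambda H\Big\rangle_1+(\text{head 2})+\tilde O(\delta).\tag{10}$$
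Also $|D|\le CK(1+\theta)$.

**Lemma C.3 (Attention growth).** *On every fixed bounded clock interval, $\gamma=\theta^2+o(1)$, $Pb_i=\theta+o(1)$ and $H=o(1)$. For $\theta\ge1$,*
$$\theta/4\le\gamma'\le C\theta,\qquad Pb_i\ge\theta/3,\qquad-o(1)\le H\le C\theta,\qquad\int_1^\theta D\le C\theta .$$
*There is a constant $c_0>0$ such that $H\ge c_0$ whenever $K\ge2$.*

*Proof.* Fix $\theta_0$. While $\theta\le\theta_0$ and $\gamma\le\theta_0^2+1$, we have $K=O(1/\kappa)=o(1)$. Hence $D=o(1)$, $H=o(1)$ and $G_{i\pm}=1/2+o(1)$. Then (9), (10) and Lemma C.2 give $Pb_i=\theta+o(1)$ and $\gamma'=2\theta+o(1)$. The restriction on $\gamma$ is never reached, which proves the first claim.

For $\theta\ge1$, work up to the first failure of $\gamma\ge0$ or of some $Pb_i\ge\theta/3$. Then $Z_{i+}\ge Z_{i-}$, so $D\ge0$. The integrating factor gives
$$H=(1+o(1))\int_1^\theta D+o(1).\tag{11}$$

We claim that $HD\le C\theta$. If $H\le100\theta/P$, use $D\le2P$. Otherwise $Z_{i\pm}\ge K_uH/2$, and
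$$HD\le C\theta\,K_uH\,\varphi(K_uH/2)\le C\theta .$$
Thus $D\le C$ whenever $H\ge\theta$, and (11) gives $H+\int_1^\theta D\le C\theta$. Now $\Lambda H=o(1)$, and (10) gives $\gamma'\le C\theta$.

Until $K$ first reaches 2, we have $\theta^2+\gamma=O(\log P)$ and $Z_{i\pm}=K_uH+o(1)$. Therefore $G_{i\pm}\ge1/2-o(1)$ and $HD\ge-o(\theta)$. If also $K\ge1$ and $H\le1$, the $Z_{i\pm}$ are bounded, so $D\ge c\theta$. Since $\gamma'\le C\theta$ and $\gamma$ must increase by $\log2$ between $K=1$ and $K=2$, we get $\int D\ge c$ by the time $K=2$. The same conclusion follows from (11) if $H$ exceeds 1 earlier.

By (11), $H\ge c_0$ from then on, so $G_{i+}\ge1/2$ and $HD\ge0$. In both periods, (9) gives $Pb_i'\ge1/2-o(1)$, and (10) gives $\gamma'\ge\theta/4$. The two provisional inequalities therefore never fail. ∎

Put $\theta_1=L^{1/4}$. By Lemma C.3, $\gamma\le C\sqrt L$ and $K=\tilde O(1)$ for $\theta\le\theta_1$. For $\theta\ge\theta_1-2$, we have $K\ge e^{c\sqrt L}$.

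## D Stability and Escape of the XOR Head

For a row of head 1, let $r=(r_0,r_1,r_2,r_3)=(u_p,b_1,b_2,\|u_N\|)$, and put $\bar r=\langle r\rangle_1$. Define
$$\mathcal E=\|q_S\|^2+\langle\|r-\bar r\|^2\rangle_1+\langle u_p^2\rangle_2 .$$
Initially $\mathcal E=\tilde O(\sigma^2)$. The middle term is half the average squared distance between the vectors $r$ of two rows.

**Lemma D.1 (One-sided stability).**
$$\mathcal E'\le CL^{1/8}\mathcal E+(2\lambda_2/P)\langle\mathbb E[\beta\Gamma]\rangle_2+\tilde O(\delta^4).$$

*Proof.* **Head 2.** By (2) and (3), one XOR row contributes to $\mathcal E'/2$, through $u_pu_p'$ and $q_S^\top q'$, the amount
$$\frac{\lambda_2}P\sum_o\epsilon y_oG_o\Big[\sum_ie^{z_iq_i}\big(Pu_p+(Pu_pz_i+u_i)q_i\big)+\frac\kappa Kw^\top q\Big]+\Xi u_p^2+\tilde O(\omega).$$
Since $q_N=\tilde O(\omega)$,
$$\beta=\sum_i(Pu_p\cosh q_i+u_i\sinh q_i)+(\kappa/K)w^\top q+\tilde O(\omega).$$
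The bracket differs from $\beta$ by $O(P|u_p|\|q_S\|+\|u_S\|\|q_S\|^2)+\tilde O(\omega)$. As $\|u_S\|\le P$, the contribution is
$$(\lambda_2/P)\,\mathbb E[\beta\Gamma]+O(u_p^2+\|q_S\|^2)+\tilde O(\omega).$$

**Head 1, for $\theta\le c_1P$.** Choose the constant $c_1$ so that $10(1+\theta)/P\le c_0/4$ in this range. For fixed $\gamma$ and $t\in\mathbb R^2$, define
$$\bar Z_{i\zeta}=\frac{Ke^{\zeta t_i}(Pr_0+\zeta r_i)+\kappa(r_0\gamma/P+r_1t_1+r_2t_2)}{\|r\|},\qquad 
V(r,t)=\frac{\|r\|}{PK}\sum_{i,\zeta}\zeta\,\Psi(\bar Z_{i\zeta}),$$
where $\Psi(x)=x\Phi(x)+\varphi(x)$. Consider the convex set given by
$$|Pr_0|\le C(1+\theta),\quad\|(r_1,r_2)\|\le10(1+\theta)/P,\quad\tfrac12\le r_3\le2,\quad\|t\|\le2\delta,$$
together with $Pr_0\ge c_0$ if $K\ge2$. It contains $(r,\pm q_S)$ for every row. On this set $\|r\|\asymp1$, and $\bar Z_{i\zeta}\ge cK$ when $K\ge2$. Hence $\varphi$ and $|\varphi'|$ are at most $Ce^{-cK^2}$ between $\bar Z_{i-}$ and $\bar Z_{i+}$.

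By (4), $Z_{i\zeta}=\bar Z_{i\zeta}+\tilde O(K\omega)$ at $t=\epsilon q_S$. This error changes $\Phi$ and $\varphi$ by $\tilde O(K\omega e^{-cK^2})=\tilde O(\omega)$. Differentiating $V$ and comparing with (2) gives
$$r'=\nabla_rV(r,\epsilon q_S)+\tilde O(\omega).$$
Likewise, the row's term in $q_S'$ in (3) is $\epsilon\nabla_tV(r,\epsilon q_S)+\tilde O(\omega)$.

To bound the Hessian, use $\Psi'=\Phi$ to write
$$V=\sum_iV_i\int_0^1\Phi\big(x\bar Z_{i+}+(1-x)\bar Z_{i-}\big)dx,\qquad V_i=2r_0\sinh t_i+\frac{2r_i}P\cosh t_i .$$
With $Q=(1+K)(2+\gamma)^2$ and $\kappa\le P^2$, direct differentiation gives
$$P^2|V_i|+P\|\nabla V_i\|\le C(2+\gamma),\qquad\|\nabla^2V_i\|\le C,\qquad\|\nabla^j\bar Z_{i\zeta}\|\le CP^jQ\quad(j=1,2).$$
The powers of $P$ cancel in the product rule. Since $\gamma=\log(\kappa K)$,
$$\|\nabla^2V\|\le C+C(2+\gamma)Q^2e^{-cK^2}\le C\log^5P\le L^{1/8}.$$
Thus two rows satisfy $\|r'-\tilde r'\|\le CL^{1/8}(\|r-\tilde r\|+\|q_S\|)+\tilde O(\omega)$. The contribution of head 1 to $q_S'$ is
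$$\langle\epsilon\rangle\nabla_tV(\bar r,0)+O(L^{1/8}\sqrt{\mathcal E})+\tilde O(\omega).$$
Its first term is $\tilde O(\omega)$. These bounds prove the lemma in this range.

**Head 1, for $\theta\ge c_1P$.** Now $K\ge e^{cP^2}\ge\delta^{-10}$, so $\Lambda,\Xi=\tilde O(\delta^{10})$. By (4),
$$G_{i\zeta}=\mathbf 1_{H+\zeta b_i>0}+O(\delta^4)\quad\text{unless }|H+\zeta b_i|\le\delta^4.\tag{12}$$
In particular $G_{i+}=1+O(\delta^4)$. Let $n_{i\zeta}\in\mathbb R^4$ represent the functional $r\mapsto r_0+\zeta r_i/P=(H+\zeta b_i)/P$. Then (2) gives
$$r'=\sum_i(n_{i+}-G_{i-}n_{i-})+O(\|q_S\|+\delta^4).$$
For two rows, (12) implies $(G_{i-}-\tilde G_{i-})\,n_{i-}^\top(r-\tilde r)\ge-\tilde O(\delta^4)$. Hence
$$(r-\tilde r)^\top(r'-\tilde r')\le C\|r-\tilde r\|\|q_S\|+\tilde O(\delta^4).$$
By (3) and (12), the row's term in $q_i'$ is
$$\frac\epsilon P\sum_\zeta e^{\zeta t_i}[Pr_0+\zeta r_i]_++\tilde O(\delta^4),\qquad t=\epsilon q_S.$$
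The function multiplying $\epsilon$ is Lipschitz in $(r,t)$ with constant $C(1+\theta/P)\le CL^{1/8}$. Comparing it with its value at $(\bar r,0)$, as before, completes the proof. ∎

By (7) and Lemma C.2, $\beta\Gamma\le\tilde O(\delta^3)$ for $\theta\le\theta_1$. The Grönwall factor in Lemma D.1 is at most $e^{CL^{5/8}}=\tilde O(1)$ over the whole run. Therefore
$$q_S=\tilde O(\delta^{3/2})\qquad(\theta\le\theta_1).\tag{13}$$

Call an XOR row *good* if $|\alpha_+(0)|\ge\delta^{5/4}\sigma$. By the Gaussian density bound and Hoeffding's inequality, all but an $O(\delta^{5/4})$ fraction of the rows are good.

**Lemma D.2 (Escape).** *In a good row, $\alpha_+$ keeps its initial sign. For $\theta\ge\theta_1$, it satisfies $|\alpha_+|\ge c/P$ and $P|\alpha_+|'=2\lambda_2+o(1)$.*

*Proof.* For any XOR row, let $W(\theta)=\sigma+\sup_{[0,\theta]}\|w\|$. On $[0,\theta_1]$, the formula for $\mathbf d_i$, (13) and the finer distance bound in Lemma B.2 give
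$$\tilde\alpha_\pm=\alpha_\pm+\tilde O(\delta^{3/2}W).$$
Also $\Delta_\pm=\tilde O(W)$, $\Gamma=\tilde O(\sqrt\delta\,W)$ and $s=\tilde O(\sigma^2)$. Thus (6) gives
$$\alpha_\pm'=\pm\frac{2\lambda_2}P\mathbb E\Delta_\pm+\Xi\alpha_\pm+\tilde O(\delta^{3/2}W),\qquad u_p'=\Xi u_p+\tilde O(\sqrt\delta\,W).\tag{14}$$
The sign argument of Lemma C.2 now yields $|\alpha_-|+|u_p|=\tilde O(\sigma+\sqrt\delta\,W)$. Consequently
$$W\le\tilde O(\sigma)+2\sup_{[0,\theta]}|\alpha_+|.\tag{15}$$

Take a good row, and work while $|\alpha_+|$ is at least half its running maximum. By (15), $\tilde O(\delta^{3/2}W)=\tilde O(\delta^{1/4})|\alpha_+|$. Hence $\tilde\alpha_+=(1+o(1))\alpha_+$. Since $K_u\beta=o(1)$ and $\|u\|=1+o(1)$, we get $|\Delta_+|\ge c\min\{1,K|\alpha_+|\}$. This term dominates the error in (14), so
$$(I|\alpha_+|)'\ge(c/P)\min\{1,K|\alpha_+|\}.$$
As $I=1+o(1)$, the provisional condition persists and the sign is preserved.

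On $[\theta_1-2,\theta_1]$ we have $K\ge PL^2$. In the first unit of this interval, exponential growth at rate $cL^2$ takes $|\alpha_+|$ from at least $1/d$ to at least $c/(PL^2)$. In the second unit it reaches $c/P$.

After $\theta_1$, as long as $|\alpha_+|\ge c/(2P)$, we have $|\beta|=o(|\alpha_+|)$ and $K_u|\alpha_+|\to\infty$. Then $|\Delta_+|=1-o(1)$, and (8) gives the stated derivative. This derivative is positive, so the lower bound persists. ∎

**Proposition D.3 (The final state).** *Throughout the run, $\mathcal E=\tilde O(\delta^{9/4})$. At $\tau_X$, conditions (5) hold, $s=(1+o(1))s_X$ and $\theta\asymp\sqrt L$. Every row of head 1 then has $Pb_i=(2+o(1))\theta$, and every good XOR row has $P|\alpha_+|=(2\lambda_2+o(1))\theta$.*

*Proof.* For $\theta\ge\theta_1$, good rows have $|\tilde\alpha_+|>|\tilde\alpha_-|$, so $\beta\Gamma\le0$ by (7). The other rows have $\beta\Gamma\le\tilde O(\delta)$ and form an $O(\delta^{5/4})$ fraction. Lemma D.1 gives $\mathcal E=\tilde O(\delta^{9/4})$, and hence $\|q_S\|=o(\delta)$.

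With Lemmas C.1 and C.3, every inequality in (5) now holds on the path with more slack than its distance to the iterate. So the stop is caused by $s\ge s_X$. At that time $\gamma\asymp L$, and hence $\theta\asymp\sqrt L\gg\theta_1$.

For $\theta\ge\theta_1$, we have $G_{i+}=1-o(1)$ and $G_{i-}\ge G_{i+}-D/P$. Integrating (9) and using $\int D\le C\theta$ gives the claim for $b_i$. Lemma D.2 gives the claim for $\alpha_+$. ∎

## E Classification During the Transition

**Lemma E.1 (Gaussian test inputs).** *At a regular state with $K=\tilde O(1)$, let $o$ be a uniform pattern and put*
$$Y=g+K\sum_{v\in\mathcal V_o}v+\chi\gamma p,\qquad g\sim N(0,I).$$
*Then $\mathrm{err}_k=\Pr(\operatorname{sign}F_k(Y)\ne y_o)+\tilde O(\delta)$. In particular, $|\mathrm{err}_k-1/2|\le CK+\tilde O(\delta)$.*

*Proof.* In Lemma B.1, $\rho_1=e^{-q^\top\bar\xi}\tilde\rho$, where $\tilde\rho=1+\tilde O(\sigma^2)$ is independent of $g$. Put $h_2=\tilde\rho h_1/\nu$, which has norm $\tilde O(1)$. Then $h$ is a positive multiple of
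$$\big[g+(e^{-q^\top\bar\xi}-1)h_2\big]+h_0/\nu+h_2 .$$
Condition on everything except $g$. On the slab $|q^\top\bar\xi|\le1$, the bracket is a rank-one, $\tilde O(\sigma^2)$-Lipschitz perturbation of the identity. It is injective, has Jacobian $1+\tilde O(\sigma^2)$, and w.o.p. changes $\|g\|^2$ by $\tilde O(\sigma^2)$. By change of variables, replacing the bracket by $g$ costs $\tilde O(\sigma^2)$ in total variation.

The resulting vector is $Y+e$, where $e$ is independent of $g$, $e=\tilde O_w(\delta)$ and $\|e\|=\tilde O(1)$. Removing the part of $e$ in $\operatorname{span}(p,\mu_1,\mu_2,q)$ costs $\tilde O(\delta)$. Given that part, the remainder is spherically symmetric in dimension at least $d-4$.

Condition also on its radius $\rho=\tilde O(1)$, and let $e_1,e_2$ be independent uniform points on this sphere. The second-moment formula for Gaussian mixtures (Ingster & Suslina, 2003) gives the chi-square divergence from the unshifted Gaussian as
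$$\mathbb E\exp(e_1^\top e_2)-1\le\exp\big(\rho^4/(2(d-4))\big)-1=\tilde O(1/d).$$
Since $F_k$ is positively homogeneous, the first claim follows. The means of $Y$ for different patterns differ by $O(K)$, which gives the second. ∎

In the rest of this appendix, $\tau\le\tau(R)$. Then $K\le2R$, $\gamma=O(\log P)$ and $\theta=O(\sqrt{\log P})\le\theta_1$.

**Lemma E.2 (Token selection).** *Uniformly in this range,*
$$\mathrm{err}_1=\Phi(-K/\sqrt2)+o(1),\qquad\mathrm{err}_1\le Ce^{-K^2/5}+e^{-L^{2/3}}.$$

*Proof.* For $\theta\le1$ we have $K=o(1)$, and Lemma E.1 applies. Let $\theta\ge1$.

While $K\le\sqrt P$, the four $Z_{i\zeta}$ of a row differ by $o(1)$. Afterwards they all exceed $c\sqrt P$. Hence (9) gives $b_1=(1+o(1))b_2$.

As a function of $g_N$, the output $F_1(Y)$ has Lipschitz constant $\|U_1\|/\sqrt m=\tilde O(\omega)$. Replace it by its mean over $g_N$, and then replace each $r$ by $\bar r$. With $\bar b=(\bar r_1,\bar r_2)$, Proposition D.3 gives
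$$F_1(Y)=\frac{\bar r_3}2\Big[\Psi\Big(\frac{\bar r_0Y_p+\bar b^\top Y_S}{\bar r_3}\Big)-\Psi\Big(\frac{\bar r_0Y_p-\bar b^\top Y_S}{\bar r_3}\Big)\Big]+\tilde O(\delta).$$
If $\bar r_0Y_p\ge-1$, the main term has the sign of $\bar b^\top Y_S$ and size at least $c|\bar b^\top Y_S|$.

Now $\bar r_0Y_p=\langle H\rangle_1(K+\chi\gamma+g_p/P)$. By Lemma C.3, this is below $-1$ with probability $o(1)$, and with probability at most $\Phi(-PK)$ if $K\ge2$. Finally, $\|\bar b\|\ge1/(3P)$, and given the pattern,
$$y_o\,\bar b^\top Y_S/\|\bar b\|\sim N\big((1+o(1))K/\sqrt2,\,1\big).$$
Both claims follow. ∎

Define
$$A=\frac{4\varphi(0)\lambda_2}P\int_0^\theta K,\qquad F_0(g)=\langle\epsilon[u_N(0)^\top g]_+\rangle_2 .$$
Since $\gamma'\asymp\theta$ for $\theta\ge1$, we have $\int_0^\theta e^\gamma\asymp e^\gamma/\theta$ there. Thus
$$A\asymp K/(P\sqrt\gamma)\qquad(\theta\ge1).\tag{16}$$
In particular, $A\le CK_A/R\le C$ up to $\tau(K_A)$, for $1\le K_A\le R$.

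**Lemma E.3 (Second-order XOR output).** *W.o.p. over initialization and training, for every $\tau\le\tau(R)$, w.o.p. over $Y$,*
$$F_2(Y)=F_0(g)+\frac{\varphi(0)\sinh(2A)}d\,Y_1Y_2+\tilde O(\delta\varrho).$$

*Proof.* **Step 1: a finer drift.** By (14),
$$|\alpha_+'|\le C(A'+\ell)|\alpha_+|+\tilde O(\delta^{3/2}W).$$
With (15) and $A\le C$, this gives $W=\tilde O(\sigma)$ for every row. Therefore $\tilde\alpha_\pm=\tilde O(\sigma)$ and $\beta=\tilde O(\omega)$. Taylor expansion and (7) yield
$$\Delta_\pm=2\varphi(0)K_u\tilde\alpha_\pm+\tilde O(\sigma\omega^2),\qquad\Gamma=\tilde O(\omega\sigma^2),$$
$$\sum_o\epsilon y_o\varphi(Z_o)=K_u^2\varphi''(K_u\beta)(\tilde\alpha_+^2-\tilde\alpha_-^2)+\tilde O(\sigma^4)=-4\varphi(0)K_u^2\epsilon u_1u_2+\tilde O(\delta\sigma^2).$$
Write $u_N(0)=\rho n$ with $\|n\|=1$. By (6), $u_N'=\tilde O(\sigma^2)$. Hence the iterate satisfies $\|u\|=\rho+\tilde O(\varrho)$ and $u-u_N(0)=\tilde O(\omega)$.

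We next improve the error $\tilde O(s)$ in (6) to $\tilde O(\delta\sigma^2)$ by revisiting the three replacements in Lemma B.2.

1. Every row has $u^\top h=\nu u_N(0)^\top g+\tilde O(s\omega)$. Hoeffding's inequality over the signs gives $F_0(g)=\tilde O(m^{-1/2})$. Hence $F_2(h)=\tilde O(s\omega)$.
2. The two gates differ with probability $\tilde O(s\sigma)$.
3. In $\mathbb E[y(h-\hat h)\mathbf 1_{u^\top\hat h>0}]$, replace the gate by $\mathbf 1_{u^\top g>0}$, which differs from it with probability $\tilde O(\omega)$. Changing $z_1,z_2$ changes $\rho_0$ by $\tilde O(s\delta)$. So, up to $\tilde O_w(s^2\delta)$, the vector $h-\hat h$ is a function of $z_1$ plus a function of $z_2$. Such a sum has zero correlation with $z_1z_2$.

The vectors $\mathbf d_1,\mathbf d_2$ are independent, with $\mathbb E\mathbf d_i=\tilde\mu_i+\tilde O(\delta\sigma^2)$, where $\tilde\mu_i=\mu_i\cosh q_i+p\sinh q_i$. Put
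$$J=\mu_1\mu_2^\top+\mu_2\mu_1^\top,\qquad\tilde J=\tilde\mu_1\tilde\mu_2^\top+\tilde\mu_2\tilde\mu_1^\top=J+\tilde O(\delta).$$
Since $\sigma\omega^2=O(\delta\varrho)$, equation (6) becomes
$$u'=\epsilon A'\big(\tilde Jw/\rho-u_1u_2\,n\big)+\tilde O(\delta\varrho).\tag{17}$$

**Step 2: solving the drift.** Let the $3\times3$ matrix $M(x)$ solve $M'=xA'\tilde JM$, starting from the identity. For $|x|\le2$, it has bounded first and second derivatives in $x$, and $M(x)=e^{xAJ}+\tilde O(\delta)$. As $\rho=1+\tilde O(\sigma)$,
$$M(\epsilon/\rho)=M_\epsilon+(\rho-1)N_\epsilon+\tilde O(\sigma^2),$$
where $M_\pm=M(\pm1)$ and $N_\pm$ are bounded matrices common to all rows.

Equation (17) also gives $(\|w\|^2)'=4\epsilon A'u_1u_2+\tilde O(\delta\varrho)$. Therefore each row is within $\tilde O(\delta\varrho)$ of $\hat u=\hat w+\hat\rho\,n$, where
$$\hat w=(M_\epsilon+(\rho-1)N_\epsilon)w(0),\qquad\hat\rho=\rho-\tfrac14\big(\|\hat w\|^2-\|w(0)\|^2\big).$$
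Since $Y=\tilde O_w(1)$, replacing $u$ by $\hat u$ changes $F_2(Y)$ by $\tilde O(\delta\varrho)$.

**Step 3: averaging the rows.** Fix $g_N$ with $\|g_N\|=\sqrt d(1+\tilde O(\sigma))$. Treat $M_\pm,N_\pm$ as free parameters of norm at most $L$, and $(Y_p,Y_1,Y_2)$ as a free parameter of norm at most $e^{L^{2/3}}$. The variables
$$\epsilon\big([\hat u^\top Y]_+-[u_N(0)^\top g]_+\big)$$
are independent across rows, are $\tilde O(\sigma)$, and are $\tilde O(1)$-Lipschitz in these 39 parameters. Hoeffding's inequality on a polynomial-size net shows that their average is uniformly within $\tilde O(\sigma m^{-1/2})$ of its mean. By Markov's inequality, w.o.p. the initialization is such that this holds w.o.p. over $g_N$. Uniformity lets us substitute the matrices produced by training.

It remains to compute the mean. The direction $n$ is uniform and independent of $\epsilon,\rho,w(0)$. The density of $n^\top g$ is even, and equals $\varphi(0)+\tilde O(\sigma)$ within distance $\tilde O(\sigma)$ of zero. Hence
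$$\mathbb E_n[\hat u^\top Y]_+=\hat\rho\,\mathbb E_n[n^\top g]_++\tfrac12\hat w^\top Y+\tfrac12\varphi(0)(\hat w^\top Y)^2+\tilde O(\sigma^3).$$
Multiply by $\epsilon$ and average. The first term gives $\tilde O(\delta\sigma^2)$, because $e^{AJ}$ and $e^{-AJ}$ have the same Frobenius norm. The second gives zero, as does the subtracted initial output. The third gives
$$\frac{\varphi(0)}{4d}\big(\|e^{AJ}Y\|^2-\|e^{-AJ}Y\|^2\big)+\tilde O(\delta\sigma^2).$$
The difference of squared norms is $4\sinh(2A)Y_1Y_2$. ∎

The next argument is that of Anonymous (2026, Lemma I.3), adapted to widths below $d$.

**Lemma E.4 (Anti-concentration).** *W.o.p. over initialization, $\Pr_g(|F_0(g)|\le t)\le3t\sqrt m+\delta$ for all $t\ge0$.*

*Proof.* The vectors $\tilde u=\epsilon u_N(0)$ are Gaussian and independent of the signs, and
$$F_0(g)=\tfrac12\langle\tilde u\rangle^\top g+\tfrac12\langle\epsilon|\tilde u^\top g|\rangle .$$
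Let $e$ be the direction of $\langle\tilde u\rangle$, whose norm is $(1+o(1))m^{-1/2}$. The spectral norm bound gives $\langle(\tilde u^\top e)^2\rangle=\tilde O(\omega^2)$. By Hoeffding's inequality over the signs, the derivative of the second term along $e$ is $\tilde O(\omega m^{-1/2})$. Thus $\partial_eF_0\ge1/(3\sqrt m)$ w.o.p.

Gaussian integration by parts, applied to $F_0$ clipped to $[-t,t]$, gives $\mathbb E[\mathbf 1_{|F_0|\le t}\,\partial_eF_0]\le t$. The claim follows. ∎

## F Proofs of the Main Theorems

**Proof of Theorem 4.1.** All the w.o.p. events above hold together with probability at least $1-e^{-L^2}$.

*Timing.* By the definition of the clock, Lemma C.3, and domination of $e^{-\gamma}$ by $Ce^{-\theta^2/10}$,
$$\tau=\frac{8T}{(1-\lambda)\eta P}\Big(\int_0^\theta e^{-x^2}dx+o(1)\Big)$$
uniformly over $\tau\le\tau_X$. Once $K\ge1$, we have $\gamma\ge\log\kappa\to\infty$, so $\theta\to\infty$ and $\tau=(1+o(1))\tau_*$. This applies to $\tau_A$ and $\tau_X$, and $\tau_A<\tau_X$ because $s_X/\nu\gg R$.

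If $\tau\le(1-\varepsilon)\tau_*$, then $\theta=O(1)$ and $K=o(1)$. Lemma E.1 shows that both errors are $1/2+o(1)$.

*Errors at $\tau_X$.* Outside probability $e^{-d}\le e^{-1/\sigma^2}$, a test example has $\max_i\|\xi_i\|\le C$ and a noise matrix of norm at most $C\sigma\sqrt T$. Work on this event. Since $\|q\|\le L^{5/8}+1$,
$$\Big\|\sum_{i>k}e^{q^\top\xi_i}\xi_i\Big\|\le\sigma Te^{CL^{5/8}},\qquad e^{q^\top x_i}\ge\sigma Te^{L^{2/3}-CL^{5/8}}\quad(i\le k).$$
In task 2 the two informative weights have ratio $1+O(\delta)$, because $\xi_1,\xi_2\perp p$. In both tasks, $h$ is therefore a positive multiple of a vector within $e^{-L^{2/3}/2}$ of $X=\sum_{i\le k}x_i$. This discrepancy changes the output by $o(1/P)$. Also $\langle|u_N^\top X|\rangle_k=\tilde O(\omega)$ by Lemma C.1.

For task 1, Proposition D.3 gives
$$F_1(X)=\tfrac12\big([\bar r_0X_p+\bar b^\top X_S]_+-[\bar r_0X_p-\bar b^\top X_S]_+\big)+o(1/P).$$
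Here $\bar r_0X_p>0$, and both coordinates of $\bar b$ equal $(2+o(1))\theta/P$. The prediction is correct unless $y(X_1+X_2)\le o(1)$. This variable has law $N(1,2\sigma^2)$.

For task 2, the good rows split into four groups according to $(\epsilon,\operatorname{sign}\alpha_+(0))$, each of proportion $1/4+o(1)$. Lemma C.2, Lemma D.2 and Proposition D.3 give
$$F_2(X)=\frac{\lambda_2\theta}{4P}\big(|X_1+X_2|-|X_1-X_2|+o(1)\big).$$
The prediction is correct unless some $z_iX_i\le o(1)$. Each $z_iX_i$ also has law $N(1,2\sigma^2)$. The Gaussian tail bound proves (a).

*Errors up to $\tau_A$.* Lemma E.2 gives the bound on $\mathrm{err}_1$. For XOR we may assume $m\le m_*$, since otherwise the claim is trivial.

The variable $F_0(g)$ is independent of $(y_o,Y_1,Y_2)$, so its sign has error exactly $1/2$. By Lemmas E.3 and E.4, the signs of $F_2(Y)$ and $F_0(g)$ differ with probability at most
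$$C\sqrt m\,A(1+K)^2/d+\tilde O(\delta\varrho\sqrt m)\le CK_A^3\sqrt{m/m_*}+o(1),$$
where we used $A\le CK_A/R$. Lemma E.1 completes (b). ∎

**Proof of Theorem 4.2.** The first formula is Lemma E.2. Averaging over the signs gives $\mathbb E F_0(g)^2\le1/m$. Since $m/m_*\to\infty$, with probability $1-o(1)$ the initialization satisfies $\mathbb E_gF_0(g)^2=o(1/m_*)$.

Fix $K_0\in(0,1)$. When $K\ge K_0$, (16) and the monotonicity of $A$ give $A/d\ge cK_0/\sqrt{m_*}$. Also $\tilde O(\delta\varrho)=o(1/\sqrt{m_*})$. The variables $Y_1,Y_2$ have bounded densities, so Lemma E.3 shows that $F_2(Y)$ has the sign of $Y_1Y_2$ with probability $1-o(1)$. That rule has error $2\Phi(K)\Phi(-K)$. When $K\le K_0$, both this expression and $\mathrm{err}_2$ are within $CK_0+o(1)$ of $1/2$. Letting $K_0\to0$ proves the second formula.

The function $e^{x^2/2}\Phi(-x)$ is decreasing. Hence for $x\ge2$,
$$2\Phi(x)\Phi(-x)\le2e^{-x^2/4}\Phi(-x/\sqrt2)\le(2/e)\,\Phi(-x/\sqrt2).$$
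Since $\varepsilon\le0.07<\Phi(-\sqrt2)$, there is a fixed $x>2$ with $2\Phi(x)\Phi(-x)<\varepsilon<\Phi(-x/\sqrt2)$. At $\tau(x)$ the XOR error is below $\varepsilon$, while the token-selection error has stayed above $\varepsilon$ throughout. ∎

**Proof of Theorem 4.3.** Keep the same clock, remove head 1, and set $\lambda_2=1/(1-\lambda)$. Stop at the stated horizon, or earlier if $\|q\|>\delta$, some $\|w\|>d^{-1/4}$, or some $\|u_N\|\notin[1/2,2]$.

Before the stop, the state is regular, $K\asymp1/\kappa$, and $\theta\le Cc\,\kappa PL=\tilde O(1)$, where $c$ is the constant in the horizon. Thus Lemma B.2, (6) and (7) apply.

With $W$ as in Lemma D.2, we have $|\tilde\alpha_\pm|\le CW$ and $|\Delta_\pm|\le CW/\kappa$. The quantities $\Gamma,\Lambda,\Xi$ are second differences in $\tilde\alpha_\pm$, so they are $\tilde O(W^2)$. Also $s=\tilde O(W^2)$. Hence
$$\|w'\|\le CW/(\kappa P),\qquad\|q'\|+\|u_N'\|=\tilde O(d^{-1/4}+\omega).$$
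For small $c$, Grönwall's inequality gives $W\le\tilde O(\sigma)\,d^{Cc}\le d^{-1/3}$. Moreover $\|q\|=o(\delta)$ and $\|u_N\|=1+o(1)$, so the run reaches the horizon. At every iteration, Lemma E.1 bounds the error below by $1/2-C/\kappa$. ∎
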